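# Optimal Bregman quantization on the line: projective uniqueness theorems, a Prékopa inequality and quantized channel capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach a uniqueness theorem "à la Trushkin" for one-dimensional Bregman quantization to every positive polynomial $V$ of degree at most two, log-concavity being read in the variable $\int d\xi/V(\xi)$. This covers the Kullback–Leibler, Itakura–Saito and logistic divergences. We show that no other change of variable carries such a theorem. We also prove a Prékopa-type theorem: at every level, the information retained by the optimal quantizer is log-concave along log-concave families of divergences. As a consequence, for a binary-input channel whose log-likelihood ratio has a log-concave density, the mutual information has exactly one critical point as a function of the input law and the thresholds. For the binary-input Gaussian channel, the optimal input and quantizer are symmetric at every level and every signal-to-noise ratio.

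## 1 Introduction

Clustering a data set, compressing a signal and digitizing the output of a channel all amount to replacing a random variable by a few prototypes. When the data are probabilities, intensities or likelihood ratios, the relevant loss is a Bregman divergence $\phi_F$, and the prototypes are computed by Lloyd's algorithm [1]. This algorithm only looks for a stationary quantizer. Uniqueness of stationary quantizers is what guarantees that its output is optimal.

For the quadratic loss on the line, uniqueness for log-concave densities goes back to Fleischer [5], Trushkin [15] and Kieffer [7]; see also [11], and [6] for power and Pareto laws. Boutoille and Pagès [2, Theorem 8.1] extended it to generators $F$ with a log-concave second derivative. Their statement also includes log-convex $F''$, which is the case of the Kullback–Leibler, Itakura–Saito and logistic divergences, but this part does not hold (see Section 5.1). The entropic divergences are therefore left without a uniqueness theorem.

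The same gap appears in information theory. Optimal quantizers of a binary-input channel are threshold rules on the likelihood ratio [16, 9], and iterative designs go back to Massey [10]. Kurkoski and Yagi [9] solved the case of finite output alphabets by dynamic programming. They point out that the local methods used for continuous outputs had not been proved optimal, and they leave open the joint optimization of the quantizer and the input law. Uniqueness for two levels and a fixed input law is studied in [12].

For the Gaussian channel, Singh, Dabeer and Madhow [14] conjectured that symmetric quantizers are optimal. Koch and Lapidoth [8] showed that this fails at low signal-to-noise ratio under an average power constraint. They observed numerically that it seems to hold for two levels under a peak constraint.

Our starting point is that the density $h$ of the source and the function $F''$ play the same role. Codewords are $h$-barycenters of consecutive thresholds, thresholds are $F''$-barycenters of consecutive codewords, and this structure is projectively invariant. We draw three results from it.

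First, let $V$ be a positive polynomial of degree at most two. If $hV^{3/2}$ and $F''V^{3/2}$ are log-concave functions of $s=\int d\xi/V(\xi)$, then the stationary quantizer is unique at every level, and Lloyd's algorithm converges to it (Theorem 3.1). The choice $V=1$ gives back the log-concave case of [2]. The choices $V=\xi$ and $V=\xi(1-\xi)$ handle the entropic divergences.

Second, the information retained by the optimal quantizer satisfies an analogue of Prékopa's theorem [13] at every level (Theorem 4.1). This quantity is a maximum over quantizers, an operation which does not preserve log-concavity in general.

Third, these changes of variable are the only ones which carry such a uniqueness theorem, and for smooth data neither hypothesis can be weakened (Theorem 5.1).

The first two results solve the joint optimization problem for all binary-input channels whose log-likelihood ratio has a log-concave density (Theorem 6.1). They prove the symmetry conjecture for antipodal inputs at every level, and they confirm the observation of Koch and Lapidoth.

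The paper is organized as follows. Section 2 contains the definitions and the change of variable. Sections 3, 4 and 5 are devoted to the three results above, and Section 6 to channels. We work throughout in dimension one and with the exponent $r=2$ of [2].

## 2 Definitions and background

### 2.1 Bregman quantizers and retained information

Let $U\subset\mathbb R$ be an open interval and let $F\in C^2(U)$ with $F''>0$. Its Bregman divergence is
$$\phi_F(\xi,y)=F(\xi)-F(y)-F'(y)(\xi-y).$$

**Definition 2.1.** Let $X$ have distribution $P$. The pair $(P,F)$ is *admissible* if $\mathbb E(|X|+|F(X)|)<\infty$ and $P$ has a density $h$ which is continuous and positive on an open subinterval of $U$ and vanishes outside it.

The distortion at level $n$ is $G_n(y)=\mathbb E\min_i\phi_F(X,y_i)$ for $y\in U^n$. Its minimizers are the *optimal* quantizers. Since
$$\phi_F(\xi,y)-\phi_F(\xi,y')=\int_y^{y'}(\xi-v)F''(v)\,dv, \tag{1}$$
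the Voronoi cells of $y_1<\dots<y_n$ are intervals. The threshold between $y_i$ and $y_{i+1}$ is the barycenter of $F''(v)\,dv$ on $(y_i,y_{i+1})$.

A quantizer is *stationary* if every cell has positive mass and $y_i$ is the conditional mean of $X$ on its cell. *Lloyd's algorithm* starts from thresholds defining $n$ cells of positive mass, and recomputes conditional means and thresholds alternately.

Claim (a) below is contained in [2, Theorem 5.1], and the identity behind (b) is in [1]. We include the short proof.

**Proposition 2.1.** *Let $(P,F)$ be admissible.*

*(a) Optimal quantizers exist at every level, and they are stationary.*

*(b) If a random variable $Z$ takes at most $n$ values and $\widehat X=\mathbb E(X\mid Z)$, then*
$$\mathbb EF(\widehat X)-F(\mathbb EX)\le I_n(P,F):=\min G_1-\min G_n .$$
*Equality holds if and only if $\widehat X$ is a.s. the nearest neighbour projection of $X$ on an optimal quantizer.*

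We call $I_n(P,F)$ the *retained information* at level $n$.

*Proof.* (a) If $P((a,b))>0$ and $\bar y$ is the conditional mean on $(a,b)$, then
$$\int_a^b\phi_F(\xi,y)\,dP=D(a,b)+P((a,b))\,\phi_F(\bar y,y),\qquad D(a,b):=\int_a^b\phi_F(\xi,\bar y)\,dP .$$
Set $D(a,a)=0$. The function $D$ is continuous on the compact set of pairs $a\le b$ in the closure of the support in $[-\infty,\infty]$. On the diagonal, this follows from the above identity with a fixed $y$.

Hence the sum of $D$ over the cells attains a minimum among partitions into $n$ intervals. Splitting a cell lowers this sum strictly, so a minimizing partition has $n$ cells of positive mass. The minimum is a lower bound for $G_n$, and it is attained at the conditional means of a minimizing partition. The identity then shows that every minimizer of $G_n$ is stationary.

(b) We have $\mathbb EF(X)-\mathbb EF(\widehat X)=\mathbb E\phi_F(X,\widehat X)\ge\min G_n$, with the stated equality case, and $\min G_1=\mathbb EF(X)-F(\mathbb EX)$. $\square$

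### 2.2 Switch to a chart

**Definition 2.2.** A *chart* is a $C^\infty$ diffeomorphism $\zeta:J\to U$ with $\zeta'>0$, where $J$ is an open interval. It is *projective* if $V:=\zeta'\circ\zeta^{-1}$ is a polynomial of degree at most two. The *weights* of $P$ and $F$ in the chart are
$$\eta=h(\zeta)\,\zeta'^{\,3/2},\qquad \gamma=F''(\zeta)\,\zeta'^{\,3/2}.$$

We write $\{\eta>0\}=(\alpha,\beta)$, with possibly infinite endpoints. The weight $\gamma$ determines $F$ up to an affine function, hence it determines $\phi_F$. We will use three properties of charts.

**P1.** *The kernel.* Set
$$K(u,v)=\frac{\zeta(v)-\zeta(u)}{\sqrt{\zeta'(u)\zeta'(v)}},\qquad \kappa=\tfrac14\,(V'^2-2VV'')\circ\zeta .$$
Differentiating twice and using $\zeta'=V(\zeta)$, one checks that $\zeta'^{-1/2}$ and $\zeta\,\zeta'^{-1/2}$ solve
$$f''=\kappa f. \tag{2}$$
They span its solutions. In particular $K(u,\cdot)$ is the solution with $f(u)=0$ and $f'(u)=1$.

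As $\kappa'=-\frac12(V^2V''')\circ\zeta$, the chart is projective if and only if $\kappa$ is constant. In that case
$$K(u,v)=S(v-u),\qquad\text{where } S''=\kappa S,\quad S(0)=0,\quad S'(0)=1 .$$
The function $S$ is odd and positive on $(0,|J|)$. The function $\Lambda:=S'/S$ is decreasing on this interval, since $\Lambda'=-1/S^2$.

**P2.** *Barycenters.* Let $w$ be continuous and positive on $(a,b)\subset J$, and assume that the solutions of (2) are integrable against $w$. Define $m=m_w(a,b)\in(a,b)$ by requiring $\zeta(m)$ to be the mean of $\zeta$ for the measure $w\,\zeta'^{-1/2}ds$ on $(a,b)$. By P1, there is a constant $c=c_w(a,b)>0$ such that
$$\int_a^b f\,w\,ds=c\,f(m)\quad\text{for every solution } f \text{ of (2)}. \tag{3}$$
In particular $\int_a^bK(u,s)w(s)\,ds$ has the sign of $m-u$, and $c=-\int_a^b\partial_1K(m,s)w(s)\,ds$.

Both $m$ and $c$ are $C^1$ functions of endpoints which vary in a region where $w$ is continuous, and
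$$\partial_am=K(a,m)\,w(a)/c,\qquad \partial_bm=K(m,b)\,w(b)/c. \tag{4}$$
We set $m_w(a,a)=a$.

**P3.** *Stationarity.* The measures $\eta\,\zeta'^{-1/2}ds$ and $\gamma\,\zeta'^{-1/2}ds$ correspond to $h\,d\xi$ and $F''d\xi$. So the codewords $\zeta(x_i)$ and thresholds $\zeta(t_i)$ of a stationary quantizer are characterized by
$$x_i=m_\eta(t_{i-1},t_i)\quad(1\le i\le n),\qquad t_i=m_\gamma(x_i,x_{i+1})\quad(1\le i<n), \tag{5}$$
where $\alpha=t_0<t_1<\dots<t_n=\beta$. One step of Lloyd's algorithm applies the first formula to $t=(t_1,\dots,t_{n-1})$, and then the second. We denote this map by $T$.

## 3 Uniqueness in projective charts

### 3.1 Main result

**Theorem 3.1.** *Let $(P,F)$ be admissible. Assume that, in some projective chart, $\eta$ and $\gamma$ are log-concave on $(\alpha,\beta)$. Then there is exactly one stationary quantizer at every level $n\ge1$. It is the unique optimal quantizer, and Lloyd's algorithm converges to it from every starting point.*

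**Examples.** Admissibility is understood in each case.

1. *Logarithmic chart*: $V=\xi$, $\zeta(s)=e^s$, $S(s)=2\sinh(s/2)$. If $F''$ is a power of $\xi$, then $\log\gamma$ is affine. This includes the Kullback–Leibler ($F''=1/\xi$), Itakura–Saito ($F''=1/\xi^2$) and quadratic divergences. The condition on $\eta$ means that $\log X$ has a log-concave density. It holds for the lognormal, gamma, inverse gamma, Weibull, Pareto and Fisher laws, whatever their parameters.

2. *Logit chart*: $V=\xi(1-\xi)$, $\zeta(s)=1/(1+e^{-s})$. Here $\xi^a(1-\xi)^b=e^{as}(1+e^s)^{-a-b}$ is log-concave in $s$ when $a+b\ge0$. So the theorem applies to every beta or logit-normal law, with the logistic divergence ($F''=1/V$) or any of the three divergences above.

3. *Angular chart*: $V=1+\xi^2$, $\zeta=\tan$, $S=\sin$. The generator $\sqrt{1+\xi^2}$ has $\gamma=1$. Then (5) describes a billiard trajectory along a curve whose radius of curvature, as a function of the tangent angle, is $\eta$. Log-concavity of $\eta$ is the condition introduced by Wojtkowski [17] for hyperbolic billiards.

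### 3.2 The toolbox

For $V=1$, the next lemma is the classical property of log-concave densities behind the results of [15, 7, 11]. We use the convention $\pm\infty+\delta=\pm\infty$.

**Lemma 3.1 (Sliding lemma).** *Let the chart be projective. Let $w$ be positive and log-concave on a subinterval of $J$ containing $(a,b)$ and $(a',b')$, and assume that both barycenters are defined. If $\delta\ge0$, $a'\le a+\delta$ and $b'\le b+\delta$, then*
$$m_w(a',b')\le m_w(a,b)+\delta .$$
*If equality holds and at least one of the two intervals is nonempty, then $a'=a+\delta$, $b'=b+\delta$, and $w(\cdot+\delta)/w$ is constant on $(a,b)$.*

*Proof.* Let $m$ and $m'$ be the two barycenters. If $a'=b'$, then $m'\le a+\delta\le m+\delta$. If $a=b$, then $m'\le b'\le m+\delta$. In both cases the inequality is strict when the other interval is nonempty.

Assume now that both intervals are nonempty. If $m+\delta\ge b'$, the inequality is strict. Otherwise $m+\delta\in(a',b')$, and we set
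$$w_0=w\,\mathbf 1_{(a,b)},\qquad w_1=(w\,\mathbf 1_{(a',b')})(\cdot+\delta),\qquad \varrho=w(m+\delta)/w(m).$$
The ratio $w(\cdot+\delta)/w$ is non-increasing. Together with the assumptions on the endpoints, this gives $w_1\ge\varrho w_0$ on the left of $m$ and $w_1\le\varrho w_0$ on its right. Therefore
$$\int_{a'}^{b'}S(s-m-\delta)\,w(s)\,ds=\int S(s-m)\,\big(w_1-\varrho w_0\big)(s)\,ds\le0 .$$
By P2, $m'\le m+\delta$. Equality forces $w_1=\varrho w_0$ almost everywhere. $\square$

### 3.3 Proof of Theorem 3.1

The case $n=1$ is trivial. Let $n\ge 2$ and let $t$ be the thresholds of an optimal quantizer, so that $Tt=t$. It suffices to prove that $T^jt'\to t$ for every starting point $t'$.

**Step 1** (*Nonexpansiveness*). A log-concave function is bounded on bounded intervals. Hence $T$ extends, by the same formulas, to all weakly increasing $(n-1)$-tuples of real numbers in $[\alpha,\beta]$. By Lemma 3.1, $T$ is $1$-Lipschitz for the sup norm. Thus $(T^jt')_j$ is bounded. By the same lemma, $\max_i(T^jt'-t)_i^+$ decreases to some $\delta\ge0$.

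**Step 2** (*Propagation of equality*). Suppose that $\delta>0$ and let $y$ be a cluster point of the orbit. By continuity, $\max_i(T^ly-t)_i=\delta$ for every $l\ge0$.

Assume that $(T^ly)_i=t_i+\delta$ for some $l\ge1$. Then equality holds in Lemma 3.1 for the $\gamma$-barycenter defining this threshold, and hence for the two adjacent $\eta$-barycenters. So $(T^{l-1}y)_k=t_k+\delta$ for $k=i-1,i,i+1$, where the components of index $0$ and $n$ are $\alpha$ and $\beta$. Moreover $\eta(\cdot+\delta)/\eta$ is constant on $(t_{i-1},t_i)$ and on $(t_i,t_{i+1})$.

Starting from $l=n$, this reaches all the cells. We get $\alpha=\alpha+\delta$ and $\beta=\beta+\delta$, that is, $(\alpha,\beta)=J=\mathbb R$. By continuity, $\eta(\cdot+\delta)/\eta$ is constant on $\mathbb R$, so $\eta$ is not integrable.

On the other hand, $J=\mathbb R$ forces $\kappa\ge0$, hence $|S(s)|\ge|s|$. Since $\mathbb E|X|<\infty$, we have $\int|S|\,\eta<\infty$, so $\eta$ is integrable. This contradiction shows that $\delta=0$.

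Exchanging the two intervals in Lemma 3.1 shows in the same way that $\max_i(t-T^jt')_i^+\to0$. $\square$

## 4 A Prékopa theorem for the retained information

### 4.1 Main result

**Theorem 4.1.** *Fix a projective chart in which the weight $\eta$ of $P$ is log-concave. Let $\gamma:\mathbb R^2\to(0,\infty)$ be log-concave, and let $F_\theta$ be a generator with weight $\gamma(\theta,\cdot)$ on $J$. Assume that $(P,F_\theta)$ is admissible for every $\theta$. Then, for every $n\ge2$,*
$$\theta\longmapsto I_n(P,F_\theta)\quad\text{is log-concave on }\mathbb R .$$

We follow the route by which Brascamp and Lieb [4] relate Prékopa's theorem to a variance inequality. The difficulty is that the optimal thresholds move with $\theta$, which adds a nonnegative term to the second derivative. In addition, the function $R_t$ against which $\gamma$ is integrated below is not log-concave in general.

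### 4.2 The toolbox

For $\tau\in(\alpha,\beta)$, set
$$\Psi_+(u,\tau)=\int_\tau^\beta S(s-u)\,\eta(s)\,ds,\qquad \Psi_-(u,\tau)=\int_\alpha^\tau S(u-s)\,\eta(s)\,ds .$$
Let $\bar s=m_\eta(\alpha,\beta)$, so that $\zeta(\bar s)=\mathbb EX$. We write $\Psi=\Psi_+$ for $u\ge\bar s$ and $\Psi=\Psi_-$ for $u<\bar s$. With $\bar c=c_\eta(\alpha,\beta)$, we have
$$\partial_\tau\Psi_\pm(u,\tau)=\eta(\tau)S(u-\tau),\qquad \Psi_--\Psi_+=\bar c\,S(u-\bar s). \tag{6}$$

Given thresholds $\alpha<t_1<\dots<t_{n-1}<\beta$, let $x_i=m_\eta(t_{i-1},t_i)$, and let $\widehat X$ be the conditional mean of $X$ given its cell. Define
$$R_t(u)=\Psi(u,t_i)\ \text{ on }[x_i,x_{i+1}],\qquad R_t=0\ \text{ outside }[x_1,x_n].$$
Then $\zeta'(u)^{1/2}R_t(u)$ equals $\mathbb E(\widehat X-\zeta(u))^+$ for $u\ge\bar s$, and $\mathbb E(\zeta(u)-\widehat X)^+$ for $u\le\bar s$. Hence $R_t$ is continuous, piecewise $C^1$, and positive on $(x_1,x_n)$. Taylor's formula at $\mathbb EX$ gives, for any generator $F$ with weight $\gamma$,
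$$\mathbb EF(\widehat X)-F(\mathbb EX)=\int\gamma\,R_t\,du. \tag{7}$$
Moreover, for every continuous function $\psi$,
$$\frac{\partial}{\partial t_i}\int\psi\,R_t\,du=\eta(t_i)\int_{x_i}^{x_{i+1}}\psi(u)\,S(u-t_i)\,du. \tag{8}$$
This follows from (6), because the terms produced by the moving points $x_j$ cancel by continuity of $R_t$.

Write $\dot\Psi=(\partial_u+\partial_\tau)\Psi$, and likewise for $\Psi_\pm$. Set $\lambda(u)=(\dot\Psi/\Psi)(u,t_i)$ on $(x_i,x_{i+1})$. Note that $\lambda R_t$ is bounded.

**Lemma 4.1 (Covariance lemma).** *Let $\eta$ and $\gamma$ be log-concave weights in a projective chart, and let $t$ satisfy (5). Let $\mu$ be the probability measure with density proportional to $\gamma R_t$. Then $\operatorname{Cov}_\mu(\varphi,\lambda)\le0$ for every non-decreasing function $\varphi$ on $[x_1,x_n]$.*

*Proof.* We show that $\lambda$ is non-increasing on each interval $(x_i,x_{i+1})$, and that its $\mu$-averages $\bar\lambda_i$ over these intervals are non-increasing in $i$. The lemma then follows by conditioning on the interval. Indeed, by Chebyshev's association inequality, the conditional covariances and the covariance of the conditional means are all nonpositive.

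▷ *Monotonicity on each interval.* Let $y_-(\tau)=m_\eta(\alpha,\tau)$ and $y_+(\tau)=m_\eta(\tau,\beta)$. Lemma 3.1 gives $y_\pm'\le1$, and also $y_-(t_i)\le x_i$ and $x_{i+1}\le y_+(t_i)$. By (3),
$$\Psi_+=c_+(\tau)\,S(y_+(\tau)-u),\qquad\Psi_-=c_-(\tau)\,S(u-y_-(\tau)),$$
with positive $C^1$ functions $c_\pm$. For $y_-<u<y_+$ we deduce
$$\frac{\dot\Psi_+}{\Psi_+}=\frac{c_+'}{c_+}-(1-y_+')\,\Lambda(y_+-u),\qquad \frac{\dot\Psi_-}{\Psi_-}=\frac{c_-'}{c_-}+(1-y_-')\,\Lambda(u-y_-).$$
Both expressions are non-increasing in $u$. At $u=\bar s$, (6) gives $\Psi_-=\Psi_+$ and $\dot\Psi_--\dot\Psi_+=\bar c>0$, so the jump is downwards.

▷ *Averages away from $\bar s$.* By (6), $\partial_\tau\Psi_\pm$ vanishes at $u=\tau$. So the values of the two ratios at $u=\tau$ are
$$k_+(\tau)=-\Lambda\big(y_+(\tau)-\tau\big),\qquad k_-(\tau)=\Lambda\big(\tau-y_-(\tau)\big).$$
These functions are non-increasing, because $y'_\pm\le1$.

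As $\kappa$ is constant, $u\mapsto(\dot\Psi_\pm-k_\pm(t_i)\Psi_\pm)(u,t_i)$ solves (2). It vanishes at $u=t_i=m_\gamma(x_i,x_{i+1})$. Hence (3) yields
$$\int_{x_i}^{x_{i+1}}\big(\dot\Psi_\pm-k_\pm(t_i)\Psi_\pm\big)(u,t_i)\,\gamma(u)\,du=0. \tag{9}$$
Choose $j$ with $x_j\le\bar s\le x_{j+1}$. By (9), $\bar\lambda_i=k_-(t_i)$ for $i<j$, and $\bar\lambda_i=k_+(t_i)$ for $i>j$.

▷ *The interval containing $\bar s$.* It remains to prove that $k_+(t_j)\le\bar\lambda_j\le k_-(t_j)$. By (6) and (9), $\bar\lambda_j-k_+(t_j)$ is a positive multiple of
$$\int_{x_j}^{\bar s}\big[S'(\bar s-u)+k_+(t_j)\,S(\bar s-u)\big]\gamma(u)\,du .$$
This integral is zero if $\bar s=x_j$. Otherwise let $m=m_\gamma(x_j,\bar s)$. By (3), the integral has the sign of
$$\Lambda(\bar s-m)-\Lambda\big(y_+(t_j)-t_j\big).$$
Lemma 3.1, applied to $\gamma$ with $\delta=x_{j+1}-\bar s$, gives $t_j\le m+x_{j+1}-\bar s$. Therefore
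$$\bar s-m\le x_{j+1}-t_j\le y_+(t_j)-t_j .$$
Since $\Lambda$ decreases, $\bar\lambda_j\ge k_+(t_j)$.

Symmetrically, $k_-(t_j)-\bar\lambda_j$ is a positive multiple of
$$\int_{\bar s}^{x_{j+1}}\big[S'(u-\bar s)-k_-(t_j)S(u-\bar s)\big]\gamma(u)\,du .$$
This is nonnegative because $m_\gamma(\bar s,x_{j+1})-\bar s\le t_j-x_j\le t_j-y_-(t_j)$. $\square$

### 4.3 Proof of Theorem 4.1

Write $\gamma=e^{-\chi}$ and $I(\theta)=I_n(P,F_\theta)$. Let $t(\theta)$ be the unique stationary thresholds given by Theorem 3.1. In Steps 1 to 3 we assume that $\chi$ is smooth and that $\chi_{uu}>0$.

For a fixed $\theta$, set $f=\chi_\theta(\theta,\cdot)$, $g=\chi_u(\theta,\cdot)$ and
$$b_i(\varphi)=\eta(t_i)\int_{x_i}^{x_{i+1}}\varphi(u)\,S(u-t_i)\,\gamma(\theta,u)\,du .$$
Stationarity gives $b_i(1)=0$. Replacing $\varphi$ by $\varphi-\varphi(t_i)$ shows that $b_i(\varphi)\ge0$ for non-decreasing $\varphi$, and that $b_i(g)>0$.

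**Step 1** (*The Hessian*). The stationarity equations read $E_i(\theta,t)=0$, where
$$E_i(\theta,t)=\int_{x_i}^{x_{i+1}}S(u-t_i)\,\gamma(\theta,u)\,du,\qquad x_i=m_\eta(t_{i-1},t_i).$$
These functions are $C^1$. At $t=t(\theta)$, the matrix $H_{ik}=-\eta(t_i)\,\partial_{t_k}E_i$ is tridiagonal. By (4),
$$H_{i,i+1}=H_{i+1,i}=-\frac{\eta(t_i)\,\eta(t_{i+1})\,\gamma(\theta,x_{i+1})\,S(x_{i+1}-t_i)\,S(t_{i+1}-x_{i+1})}{c_\eta(t_i,t_{i+1})}<0 .$$

Move all the thresholds at unit speed. If $x_i$ and $x_{i+1}$ also moved at unit speed, the derivative of $E_i$ would be $-b_i(g)/\eta(t_i)$. By Lemma 3.1 their speeds are at most one, and $E_i$ increases with each of them. Hence $\sum_kH_{ik}\ge b_i(g)$. By Gershgorin's theorem,
$$H\ \ge\ \operatorname{Diag}\big(b_i(g)\big)\ >\ 0 \tag{10}$$
as symmetric matrices.

**Step 2** (*Second derivative*). By the implicit function theorem and uniqueness, $t(\theta)$ is $C^1$ and $t'(\theta)=-H^{-1}b(f)$. From (7), (8) and stationarity,
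$$I'=-\int f\,\gamma R_t,\qquad I''=\int(f^2-\chi_{\theta\theta})\,\gamma R_t+b(f)^{\mathsf T}H^{-1}b(f).$$
Let $\mu=I^{-1}\gamma R_t\,du$, and introduce the symmetric bilinear form
$$Q(\varphi,\psi)=\operatorname{Cov}_\mu(\varphi,\psi)+\frac1I\sum_i\frac{b_i(\varphi)\,b_i(\psi)}{b_i(g)} .$$
By (10),
$$(\log I)''\le Q(f,f)-\mathbb E_\mu\,\chi_{\theta\theta}. \tag{11}$$

**Step 3** (*A variance inequality*). Let $\varphi$ be $C^1$ and non-decreasing, and set $\varphi_0=\varphi-\mathbb E_\mu\varphi$. Since $g\gamma=-\partial_u\gamma$, an integration by parts gives
$$\operatorname{Cov}_\mu(\varphi,g)=\mathbb E_\mu\varphi'+\frac1I\int\varphi_0\,\gamma\,R_t'\,du .$$
By (6), $b_i(\varphi)=\int_{x_i}^{x_{i+1}}\varphi_0\,\gamma\,\partial_\tau\Psi(u,t_i)\,du$. Adding these identities and using Lemma 4.1, we get
$$Q(\varphi,g)=\mathbb E_\mu\varphi'+\operatorname{Cov}_\mu(\varphi,\lambda)\le\mathbb E_\mu\varphi' . \tag{12}$$

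The form $Q$ vanishes when one argument is constant, and it is nonnegative on pairs of non-decreasing functions. So, for $C^1$ functions,
$$Q(\varphi,\psi)=\iint_{[x_1,x_n]^2}q(u,v)\,\varphi'(u)\,\psi'(v)\,du\,dv,\qquad q(u,v)=Q\big(\mathbf 1_{(u,\infty)},\mathbf 1_{(v,\infty)}\big)\ge0 .$$
Choose $\varphi$ with $\varphi'=f'^2/g'$. Then
$$2f'(u)f'(v)\le\varphi'(u)g'(v)+g'(u)\varphi'(v).$$
Integrating against $q$ and using (12), we obtain
$$Q(f,f)\le Q(\varphi,g)\le\mathbb E_\mu\frac{\chi_{\theta u}^2}{\chi_{uu}}\le\mathbb E_\mu\,\chi_{\theta\theta}.$$
The last inequality is the convexity of $\chi$. By (11), $(\log I)''\le0$.

**Step 4** (*General weights*). Let $\chi^\varepsilon=\chi*\rho_\varepsilon+\varepsilon u^2$, where $\rho_\varepsilon$ is an even, smooth, compactly supported mollifier on $\mathbb R^2$. By Jensen's inequality, $\chi^\varepsilon\ge\chi$. The corresponding divergences are therefore smaller than $\phi_{F_\theta}$, the pairs remain admissible, and their retained information $I^\varepsilon$ is log-concave by Step 3.

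By (7) and Proposition 2.1,
$$\int e^{-\chi^\varepsilon(\theta,u)}R_{t(\theta)}(u)\,du\le I^\varepsilon(\theta)\le I(\theta).$$
Since $\chi^\varepsilon\to\chi$ locally uniformly, $I^\varepsilon\to I$ pointwise. Hence $I$ is log-concave. $\square$

## 5 Only projective charts carry a Trushkin theorem

### 5.1 Main result

One may look for further uniqueness theorems by using other charts, or reference densities other than $V^{-3/2}$. Let $\zeta$ be any chart, and let $\eta_0,\gamma_0$ be positive $C^2$ functions on $J$. Denote by $\mathcal C(\zeta,\eta_0,\gamma_0)$ the class of admissible pairs for which $\eta/\eta_0$ and $\gamma/\gamma_0$ are log-concave.

Such a class can be made smaller at will by making $\eta_0$ and $\gamma_0$ more log-concave. We call it *full* if $\log(\eta_0\gamma_0)$ is affine. To interpret this condition, note that $(\eta\gamma)^{1/3}ds=(hF'')^{1/3}d\xi$ is the measure which governs high-resolution Bregman quantization (see [3]). In a full class its density is log-concave, and every compactly supported log-concave density occurs.

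**Theorem 5.1.** *(a) Assume that every pair of $\mathcal C(\zeta,\eta_0,\gamma_0)$ has a unique stationary quantizer at levels $2$ and $3$. Then $\eta_0\gamma_0$ is log-concave. If moreover the class is full, then $\zeta$ is projective and $\log\eta_0$, $\log\gamma_0$ are affine, so that the class is covered by Theorem 3.1.*

*(b) Fix a projective chart, and consider admissible pairs only.*

- *A generator with $\gamma\in C^2(J)$ has unique stationary quantizers, at all levels and for all sources with log-concave weight, if and only if $\gamma$ is log-concave.*
- *A source with finite mean and $\eta\in C^2(\alpha,\beta)$ has unique stationary quantizers, at all levels and for all generators with log-concave weight, if and only if $\eta$ is log-concave.*

**Remark.** Take $V=1$ in (b). For each of the Kullback–Leibler, Itakura–Saito and logistic divergences, some log-concave density has several stationary quantizers. So the log-convex case of [2, Theorem 8.1] fails. In the notation of the proof given there, log-convexity of $F''$ yields $\psi\ge1$ instead of $\psi\le1$.

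### 5.2 A test lemma

We translate the chart so that the point under study is $0$. Let $w_0,v_0$ be positive and $C^2$ near a compact interval $\mathcal K\subset J$ which contains $0$ in its interior. Fix $p<0<q$ and $\nu$ such that $\int_p^que^{\nu u}du=0$. For small $\varepsilon>0$, set
$$v(s)=v_0(s)\,e^{\nu s/\varepsilon},\qquad z_\varepsilon=m_v(\varepsilon p,\varepsilon q).$$
Let $a_\varepsilon<0<b_\varepsilon$ be points of $\mathcal K$ bounded away from $0$.

**Lemma 5.1.** *For small $\varepsilon$ there is a concave function $\ell$, affine on each side of $z_\varepsilon$, such that $w=w_0e^\ell$ satisfies*
$$m_w(a_\varepsilon,z_\varepsilon)=\varepsilon p,\qquad m_w(z_\varepsilon,b_\varepsilon)=\varepsilon q .$$
*The slopes of $\ell$ are equivalent to $-1/(\varepsilon p)$ and $-1/(\varepsilon q)$. The map*
$$M(z)=m_v\big(m_w(a_\varepsilon,z),\,m_w(z,b_\varepsilon)\big)$$
*fixes $z_\varepsilon$ and has the following properties.*

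*(i) If $(p,q,\nu)=(-1,1,0)$, then*
$$M'(z_\varepsilon)=1+\varepsilon^2\big[(\log w_0)''(0)+\tfrac13(\log v_0)''(0)\big]+o(\varepsilon^2).$$

*(ii) If $w_0=v_0=1$ and $\kappa'(0)\ne0$, one can choose $(p,q,\nu)$ so that $M'(z_\varepsilon)>1$ for small $\varepsilon$.*

*Proof.* Rescaling by $\varepsilon$ shows that $z_\varepsilon=o(\varepsilon)$. It also shows that a right slope $-1/(\varepsilon q')$, with $q'>0$, gives $m_w(z_\varepsilon,b_\varepsilon)/\varepsilon\to q'$. The intermediate value theorem then provides the right slope of $\ell$. The left slope is obtained likewise.

Let $W=W_0e^{\text{affine}}$ be a weight on $[a,b]\subset\mathcal K$, with $W_0\in\{w_0,v_0\}$. Set $m=m_W(a,b)$ and $d=\partial_am+\partial_bm-1$. Differentiating $\int_a^bK(m,s)W(s)\,ds=0$ along a translation of $[a,b]$ gives
$$d\int_a^b(-\partial_1K)\,W=\int_a^b\Big[(\partial_1+\partial_2)K+K\cdot\big((\log W_0)'(s)-(\log W_0)'(m)\big)\Big]W ,$$
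where $K$ and its derivatives are evaluated at $(m,s)$. By (2), $K(m,m+r)=r+\kappa(m)r^3/6+r^4e(m,r)$ with $e$ smooth. Consequently
$$-\partial_1K=1+O(r^2),\qquad(\partial_1+\partial_2)K=\kappa'(m)\,r^3/6+O(r^4).$$

We apply this to $w$ on $(a_\varepsilon,z_\varepsilon)$, to $w$ on $(z_\varepsilon,b_\varepsilon)$, and to $v$ on $(\varepsilon p,\varepsilon q)$. Let $d_-$, $d_+$ and $d_0$ be the three values of $d$.

Under the normalized weights, $(s-m)/\varepsilon$ converges in law, with all its moments, to a variable $\Delta$. With $\mathcal E$ standard exponential, $\Delta$ is $p(\mathcal E-1)$ in the first case and $q(\mathcal E-1)$ in the second. In the third case it has density $e^{\nu u}/N$ on $(p,q)$, where $N=\int_p^qe^{\nu u}du$. In each case,
$$d=\varepsilon^2(\log W_0)''(0)\,\mathbb E\Delta^2+o(\varepsilon^2),$$
and, when $W_0=1$,
$$d=\tfrac16\,\varepsilon^3\kappa'(0)\,\mathbb E\Delta^3+o(\varepsilon^3).$$

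By (4), the derivatives of $m_w$ with respect to the far endpoints $a_\varepsilon$ and $b_\varepsilon$ are exponentially small in $1/\varepsilon$. The two partial derivatives $\omega_-$ and $\omega_+$ of $m_v$ tend to $-pe^{\nu p}/N$ and $qe^{\nu q}/N$. The chain rule yields
$$M'(z_\varepsilon)=1+d_0+\omega_-d_-+\omega_+d_++o(\varepsilon^3).$$
Claim (i) follows, since $\mathbb E(\mathcal E-1)^2=1$ and the uniform law on $(-1,1)$ has variance $1/3$.

For (ii), we use $\mathbb E(\mathcal E-1)^3=2$ and obtain
$$M'(z_\varepsilon)=1+\frac{\varepsilon^3\kappa'(0)}{6N}\,\Gamma+o(\varepsilon^3),\qquad \Gamma=\int_p^qu^3e^{\nu u}du+\big[2u^4e^{\nu u}\big]_p^q .$$
Take $\nu=1$ and $p=-2$, so that $q\in(0,1)$ solves $(q-1)e^q=-3e^{-2}$. Then
$$\Gamma=\big[(u-1)e^u(2u^3+3u^2+6)\big]_{-2}^q=-3e^{-2}(2q^3+3q^2+4)\ne0 .$$
Replacing $(p,q,\nu)$ by $(-q,-p,-\nu)$ changes the sign of $\Gamma$. One of the two choices gives $\kappa'(0)\Gamma>0$. $\square$

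### 5.3 Proof of Theorem 5.1

**Step 1** (*Two ways to use the lemma*). We show that $M'(z_\varepsilon)>1$ produces a stationary quantizer which is not optimal. By Proposition 2.1, there are then at least two stationary quantizers.

▷ *Level 2.* Take $a_\varepsilon=\alpha$ and $b_\varepsilon=\beta$ fixed, $\eta$ proportional to $w\mathbf 1_{(\alpha,\beta)}$, and $\gamma=v$. Then $t_1=z_\varepsilon$ solves (5). Consider the distortion obtained by splitting at $z$ and using the two conditional means. By (1), its derivative in $z$ has the sign of $z-M(z)$. It therefore decreases strictly to the right of $z_\varepsilon$.

▷ *Level 3.* Take $(p,q,\nu)=(-1,1,0)$, and let $v=\eta$ be the weight of a given source with $0\in(\alpha,\beta)$. Set
$$a_\varepsilon=m_\eta(\alpha,-\varepsilon),\qquad b_\varepsilon=m_\eta(\varepsilon,\beta),\qquad\gamma=w .$$
These points stay in a compact subset of $(\alpha,\beta)\setminus\{0\}$. The codewords $(a_\varepsilon,z_\varepsilon,b_\varepsilon)$ and thresholds $(-\varepsilon,\varepsilon)$ solve (5).

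We have $\partial_{y_2}G_3=F''(y_2)\int_{C_2}(y_2-\xi)\,dP$, where $C_2$ is the middle cell. So the derivative of $z\mapsto G_3(\zeta(a_\varepsilon),\zeta(z),\zeta(b_\varepsilon))$ has the sign of $z-M(z)$, and we conclude as before.

**Step 2** (*Claim (a)*). Let $A=(\log\eta_0)''$ and $B=(\log\gamma_0)''$. The level 2 test with $(w_0,v_0)=(\eta_0,\gamma_0)$, together with Lemma 5.1(i), gives $3A+B\le0$ at every point. The level 3 test with $(w_0,v_0)=(\gamma_0,\eta_0)$, where $\eta_0$ is restricted to a compact interval and normalized, gives $A+3B\le0$. Hence $A+B\le0$.

If the class is full, then $A+B=0$, and the two inequalities force $A=B=0$. The class is then $\mathcal C(\zeta,1,1)$. Lemma 5.1(ii) and the level 2 test give $\kappa'=0$ everywhere. By P1, the chart is projective.

**Step 3** (*Claim (b)*). Sufficiency is Theorem 3.1.

If $(\log\gamma)''>0$ at some point, use the level 2 test with $w_0=1$.

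If $(\log\eta)''>0$ at some point, use the level 3 test with $w_0=1$. For small $\varepsilon$, the solutions of (2) are integrable on $J$ against $e^\ell$. Hence $F''$ is integrable on $U$, $F$ has at most linear growth, and the pair is admissible. $\square$

## 6 Quantization of binary-input channels

### 6.1 Main result

A bit $B$ is sent with $\mathbb P(B=1)=\pi=1/(1+e^\theta)$. The output $Y$ has law $P_0$ or $P_1$, where $P_0$ and $P_1$ are equivalent probability measures on an arbitrary space. We assume:

**(H)** The log-likelihood ratio $L=\log\frac{dP_1}{dP_0}(Y)$ has a log-concave density $f_0$ under $P_0$.

This holds for the Gaussian channel with any two input points in any dimension. It also holds for antipodal signalling over coherent Rayleigh fading, where $L$ is a difference of independent exponential variables, and for two distinct members of a natural exponential family with a log-concave base density. It is preserved under independent repetitions.

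An *$n$-level quantizer* is a function $Z$ of $Y$, possibly randomized, with at most $n$ values. Quantizers are identified up to null sets and relabelling. Set $q_i=P_0(Z=i)$ and $p_i=P_1(Z=i)$, values with $q_i=0$ being omitted.

Let $W_0(\theta,Z)=I(B;Z)$ be the mutual information. For $0<\rho\le1$, let
$$W_\rho(\theta,Z)=1-\sum_i\Big((1-\pi)\,q_i^{\frac1{1+\rho}}+\pi\,p_i^{\frac1{1+\rho}}\Big)^{1+\rho}.$$
Maximizing $W_\rho$ amounts to maximizing Gallager's function $E_0(\rho)=-\log(1-W_\rho)$. The case $\rho=1$ is the cutoff rate criterion of [10].

**Theorem 6.1.** *Assume (H), and let $n\ge2$ and $\rho\in[0,1]$.*

*(a) Let $F$ be a generator on $(0,\infty)$ such that $F''(e^s)$ is log-concave and $F(e^L)$ is $P_0$-integrable. Then exactly one $n$-level quantizer maximizes $\sum_iq_iF(p_i/q_i)$. It is a threshold rule on $L$, and Lloyd's algorithm converges to it from every starting point. The same holds for $W_\rho(\theta,\cdot)$, for every $\theta$.*

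*(b) The function $\theta\mapsto\max_ZW_\rho(\theta,Z)$ is strictly log-concave.*

*(c) Exactly one pair $(\theta,Z)$ maximizes $W_\rho$. It is the only critical point of $W_\rho$, viewed as a function of $\theta$ and of thresholds $\alpha<t_1<\dots<t_{n-1}<\beta$ on $L$.*

Claim (a) includes both Kullback–Leibler divergences and the Hellinger, $\chi^2$ and Rényi divergences, whenever they are finite.

*Proof.* (a) Take $X=e^L$ under $P_0$, and use the logarithmic chart. Then $\mathbb EX=1$ and $\mathbb E(X\mid Z=i)=p_i/q_i$. The weights $\eta(s)=e^{s/2}f_0(s)$ and $\gamma(s)=e^{3s/2}F''(e^s)$ are log-concave, so Proposition 2.1 and Theorem 3.1 apply.

Moreover $W_\rho=\sum_iq_iF(p_i/q_i)-F(1)$, with
$$F(\xi)=\begin{cases}\pi\xi\log\xi-(1-\pi+\pi\xi)\log(1-\pi+\pi\xi)&\text{if }\rho=0,\\[2pt] -\big(1-\pi+\pi\,\xi^{1/(1+\rho)}\big)^{1+\rho}&\text{if }\rho>0.\end{cases}$$
These generators have at most linear growth, so the pairs are admissible. With $c_0=1$, and $c_\rho=\rho/(1+\rho)$ for $\rho>0$, one finds in both cases
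$$F''(\xi)=c_\rho\,\pi(1-\pi)\,\xi^{\frac1{1+\rho}-2}\big(1-\pi+\pi\,\xi^{\frac1{1+\rho}}\big)^{\rho-1}.$$
The corresponding weight is
$$c_\rho\Big(2\cosh\frac\theta2\Big)^{-1-\rho}\ \Big(2\cosh\frac12\Big(\frac s{1+\rho}-\theta\Big)\Big)^{\rho-1}. \tag{13}$$
Since $\rho\le1$, the last factor is jointly log-concave in $(\theta,s)$. This completes the proof of (a).

(b) Apply Theorem 4.1 to the last factor of (13). The remaining factor does not depend on $s$ and is strictly log-concave in $\theta$.

(c) Let $W^*(\theta)=\max_ZW_\rho(\theta,Z)$. It is bounded by the entropy of $B$ if $\rho=0$, and by $1-\max(\pi,1-\pi)^{1+\rho}$ otherwise. So it tends to $0$ as $|\theta|\to\infty$. By (b), it has a unique maximizer $\theta^*$, and by (a) the maximizing pair is unique. This pair is a critical point.

Conversely, let $(\theta,t)$ be a critical point. By (7) and (8), $t$ is stationary, hence optimal for this value of $\theta$. The concave function $\log W^*$ is then touched from below at $\theta$ by the differentiable function $\log W_\rho(\cdot,t)$, whose derivative vanishes there. So $\log W^*$ is differentiable at $\theta$ with zero derivative, and $\theta=\theta^*$. $\square$

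**Practitioner's corner.** A natural design method alternates between optimizing the input law and updating the thresholds by Lloyd's algorithm. Under (H), claim (c) shows that its only fixed point is the global optimum.

### 6.2 The symmetric case

**Corollary 6.1.** *(a) Assume (H), and assume that the law of $L$ under $P_1$ is the law of $-L$ under $P_0$. Then, for every $n\ge2$ and $\rho\in[0,1]$, the optimal input is uniform and the optimal thresholds satisfy $t_i=-t_{n-i}$. This applies to the Gaussian channel with inputs $\pm A$ and noise variance $\sigma^2$, for all $A,\sigma>0$.*

*(b) The capacity of the Gaussian channel with arbitrary inputs in $[-A,A]$ and the best one-bit output quantizer is*
$$\log2-H_b\big(\Phi(-A/\sigma)\big),$$
*where $H_b$ is the binary entropy and $\Phi$ is the standard normal distribution function.*

*Proof.* (a) The map $(\theta,(t_i)_i)\mapsto(-\theta,(-t_{n-i})_i)$ exchanges $\pi$ with $1-\pi$ and $p_i$ with $q_{n+1-i}$. It therefore preserves $W_\rho$, and it must fix the unique maximizer.

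(b) By [8, Proposition 1], this capacity is achieved by an input carried by $\{-A,A\}$ and a threshold quantizer. By (a), the best such pair is the uniform input with the zero threshold. The resulting channel is binary symmetric, with error probability $\Phi(-A/\sigma)$. $\square$

Claim (b) is the formula suggested on numerical grounds in [8]. For $n\ge3$ and inputs with more than two points, the symmetry question under a peak constraint is not settled by our results.
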